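\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CQ}{\mathcal{C}_{\alpha,Q}}
\newcommand{\om}{\overline{m}}
\newcommand{\oq}{\overline{\bq}}
\newcommand{\ol}{\overline{\ell}}
\newcommand{\ove}{\overline{e}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\eps}{\varepsilon}
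\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Rates and Optimal Targets \\ for Opportunistic Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the joint control of miscoverage and length in adaptive conformal inference [ACI] at level $\alpha$. \citet{PS} proved that a calibration-based strategy drives these two averages to a set $\CQ$ adapted to an unknown convex set $Q$ of score distributions. Their theorem is asymptotic, and they asked for the optimal rates. We give three answers, each with a matching lower bound. First, their theorem holds for a strategy that runs in constant time per round, never exceeds the miscoverage level $\alpha$, and converges at the almost-sure rate $\sqrt{\ln\ln T/T}$ for every convex $Q$, provided that the data deviate from $Q$ by less than this rate. Second, uniformly over $Q$, the relaxed version of their target is reached at the rate $T^{-1/3}$, with a logarithmic dependence on the number of calibration scores. Third, their target length is suboptimal for every $Q$. We reach the best possible one, again without ever exceeding the level $\alpha$, up to an expected excess of $16/\sqrt{\alpha T}$ times the maximal length. This bound depends neither on $Q$ nor on the number of calibration scores, and it is optimal up to a numerical factor even for a learner who knows $Q$.
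\end{abstract}

\section{Introduction}

Adaptive conformal inference [ACI], due to \citet{GC}, outputs one prediction interval per round on a data stream about which little is known. The intervals should be \emph{valid}: they should miss the outcome in at most a fraction $\alpha$ of the rounds. They should also be \emph{efficient}, that is, short on average. How short they can be depends on how erratic the stream is.

\citet{PS} quantified this dependence by viewing ACI as a repeated game with payoffs in $\mathbb{R}^2$. Suppose that the conditional distributions of the scores stay close to a convex set $Q$, unknown to the learner. Their main theorem states that the pair formed by the average miscoverage and the average length can be made to converge almost surely to a set $\CQ$ that shrinks with $Q$. The theorem comes without a rate. Its strategy relies on a calibrated forecaster, for which they quote the rate $T^{-1/(n+1)}$, where $n-1$ is the number of calibration scores. They leave open the optimal rates for the two criteria taken together.

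We determine these rates, both for the target of \citet{PS} and for the best possible target length.

\subsection{Related Works}

\paragraph{Rates in opportunistic approachability.}
The theorem above is an instance of the opportunistic version \citep{BMS} of the approachability theory of \citet{Bla}. \citet{MMOSZ} obtained rates in this theory: $T^{-1/4}$ efficiently and $T^{-1/3}$ inefficiently, with factors polynomial in the dimension, and $T^{-1/2}$ for scalar payoffs or two-dimensional opponents. Their restriction bears on the actions that the learner observes. In ACI, the set $Q$ only constrains the hidden distributions from which these actions are drawn, so their results do not directly give rates for $\CQ$.

\paragraph{Efficiency under a validity constraint.}
\citet{Sri} studies competitive ratios for the length on arbitrary sequences. Several recent articles require validity on all sequences and measure performance on i.i.d.\ data. \citet{GKMS} do so under limited feedback, and \citet{GBM} do so for training-conditional coverage. Closest to our third result is \citet{Liu}, who imposes the same hard coverage constraint as we do. For i.i.d.\ data with a quadratically curved coverage--size frontier, he obtains cumulative excess sizes of order $\ln T$, $T^{1/3}$, or $\sqrt{T}$, depending on when they are evaluated. The first two orders are smaller than ours, but we assume neither curvature, nor independence, nor stationarity.

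Our optimal length is the constrained minimax value of \citet{MTY} for the game restricted to $Q$. When the game is known, \citet{AW} reach such values with an excess and a constraint violation of order $\sqrt{\ln T/T}$. For time-varying constraints, primal--dual methods give the order $T^{-1/2}$ for both quantities, with dimension-dependent constants \citep{NY}. Our third strategy belongs to this family. It removes the violation and the dimension, and its dependence on $\alpha$ is sharp.

\paragraph{Tools borrowed.}
It is known that forecasts only need to be calibrated on the regions where the response is constant \citep{Per,NRRX}. Our first strategy combines the error integrator of \citet{ACT}, randomized rounding in the spirit of \citet{KF}, and a safety rule like the truncation of \citet{GBM}. Its analysis tests a gradient method against smooth functions, as does \citet{Ahu}. Our second strategy randomizes between two adjacent values, following \citet{Fos} and \citet{BGJNRR}. The third one uses a chaining tree \citep{CGGG} and the observation by \citet{HZFOW} that chaining is cheap when each node has an expert that is never much worse than the others.

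\subsection{Contributions and Outline}

We make three contributions.

\paragraph{(i) The same target, at the optimal almost-sure rate.}
Theorem~\ref{th:as} contains the main theorem of \citet{PS}. It adds validity at every round, constant time per round, and the rate $\sqrt{\ln\ln T/T}$. The rate holds for every convex $Q$, including those that touch a discontinuity of the response function.

\paragraph{(ii) The optimal uniform rate.}
\citet{PS} also consider a relaxed target, built on the $\eta$--neighborhood of $Q$. Theorem~\ref{th:unif} comes within $\eta$ of it after $O\bigl(\eta^{-3}\ln(n/\delta)\bigr)$ rounds, with probability $1-\delta$, whatever $Q$. The exponent $3$ cannot be improved.

\paragraph{(iii) The optimal target length, at the minimax rate.}
Theorem~\ref{th:opt} reaches a strictly smaller length, the smallest one compatible with validity. It does so at the rate $1/\sqrt{\alpha T}$, with no logarithmic factor and no dependence on $n$.

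\medskip
Section~\ref{sec:setting} recalls the game. Sections~\ref{sec:as}, \ref{sec:unif}, and~\ref{sec:opt} present the three contributions with their lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\clip(x)=\min\{x_+,1\}$. The Dirac mass at $j$ is $\bd_j$, and $\Delta(S)$ is the set of distributions on $S$. The norm $\Vert\cdot\Vert$ and the point-to-set distance $d$ are Euclidean.

\section{Setting: ACI as a Repeated Finite Game}
\label{sec:setting}

\subsection{The Game and the Opponents}

Fix $\alpha\in(0,1)$, a regression function $\widehat{\mu}$, and $n-1\geq 1$ calibration scores, ordered as $0=s_{(0)}<s_{(1)}<\dots<s_{(n-1)}<s_{(n)}=L$, where $L$ bounds all absolute residuals. At round $t$, the learner picks $k_t\in\{0,\dots,n\}$ and outputs the interval $[\widehat{\mu}(x_t)\pm s_{(k_t)}]$, taken to be empty if $k_t=0$. The outcome $y_t$ is summarized by its rank $j_t\in[n]$, the smallest index whose interval contains $y_t$. The learner then observes $j_t$.

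We measure lengths in units of $2L$, so that interval $k$ has length $\ell_k=s_{(k)}/L\in[0,1]$. The miscoverage indicator is $e_t=\ind_{j_t>k_t}$. The payoff and its average are
\[
m(k,j)=\bigl(\ind_{j>k},\,\ell_k\bigr)
\qquad\text{and}\qquad
\om_T=\bigl(\ove_T,\,\ol_T\bigr)=\frac1T\sum_{t=1}^T m(k_t,j_t)\,.
\]
This is the game of \citet{PS}, whose actions are $a=1-k/n$ and $b=1-(j-1)/n$. Returning to their unit of length multiplies distances by at most $\max\{1,2L\}$.

Let $\cF_t$ contain everything that happened up to round $t$. Given $\cF_{t-1}$, the rank $j_t$ has some distribution $\bq_t\in\Delta([n])$ and is independent of the learner's random draw at round $t$. For $\theta\in\mathbb{R}$, let
\[
G_{\bq}(\theta)=\sum_{j>\theta}q_j\,,
\qquad
m(k,\bq)=\bigl(G_{\bq}(k),\,\ell_k\bigr)\,,
\qquad
\dK(\bq,\bq')=\max_k\bigl|G_{\bq}(k)-G_{\bq'}(k)\bigr|\,.
\]
Note that $G_{\bq}(0)=1$ and $G_{\bq}(n)=0$. Sets $Q\subseteq\Delta([n])$ are non-empty and, with no loss of generality, closed. The cumulative deviation of the opponent from $Q$ is
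\[
D_T=\sum_{t=1}^T\dK(\bq_t,Q)\,.
\]
The opponent is \emph{$Q$--restricted} if $D_T=o(T)$ almost surely. This notion does not depend on the norm chosen. None of our strategies knows $Q$ or the horizon.

\begin{definition}[sure validity]
A strategy is surely valid if $\ove_T\leq\alpha$ for all $T\geq1$, all sequences of ranks, and all outcomes of its random draws.
\end{definition}

Our lower bounds on rates use i.i.d.\ ranks with a distribution of the form $\bq^{[g]}=(1-g)\bd_1+g\bd_n$. It satisfies $G_{\bq^{[g]}}(k)=g$ for $0<k<n$.

\subsection{The Target Sets and the Theorem to Be Improved}

The shortest valid interval under $\bq$ has index $\kappa(\bq)=\min\{k:G_{\bq}(k)\leq\alpha\}$. Define
\[
\CQ^\eta=\operatorname{cl}\operatorname{conv}\bigl\{m(\kappa(\bq),\bq):d(\bq,Q)\leq\eta\bigr\}\,,
\quad
\CQ=\bigcap_{\eta>0}\CQ^\eta\,,
\quad
\ell_{\alpha,Q}=\lim_{\eta\downarrow0}\ \max_{d(\bq,Q)\leq\eta}\ell_{\kappa(\bq)}\,.
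\]
These sets are closed and convex, and $\CQ\subseteq[0,\alpha]\times[0,\ell_{\alpha,Q}]$.

\begin{theorem}[\citealp{PS}]\label{th:PS}
There is a strategy such that $d(\om_T,\CQ)\to0$ almost surely, for every convex $Q$ and every $Q$--restricted opponent.
\end{theorem}

They also show that if $\bq_t\in Q$ for all $t$, then an $\eta^2$--calibrated forecaster yields $\limsup_T d(\om_T,\CQ^\eta)=O(\eta)$. Our proofs use neither of these results.

\subsection{Two Geometric Lemmas}

We measure how far $k$ is from being a $(1-\alpha)$--quantile of $\bq$ by the \emph{defect}
\[
\dft_k(\bq)=\max\bigl\{0,\ G_{\bq}(k)-\alpha,\ \alpha-G_{\bq}(k-1)\bigr\}\,.
\]
In particular, $\dft_0(\bq)=1-\alpha>0$. Controlling defects will replace calibration.

\begin{lemma}\label{lm:defect}
Let $\bq\in Q$ and $k\in[n]$. If $\sqrt2\,\dft_k(\bq)<\eta$, then $d\bigl(m(k,\bq),\CQ^\eta\bigr)\leq\dft_k(\bq)$. In particular, $\dft_k(\bq)=0$ implies $m(k,\bq)\in\CQ$.
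\end{lemma}

\begin{proof}
Move a mass $\dft_k(\bq)$ to rank $k$. Take it from the larger ranks if $G_{\bq}(k)>\alpha$, and from the smaller ranks if $G_{\bq}(k-1)<\alpha$. The resulting $\bq'$ satisfies $\dft_k(\bq')=0$, as well as $\Vert\bq'-\bq\Vert\leq\sqrt2\,\dft_k(\bq)<\eta$ and $\Vert m(k,\bq')-m(k,\bq)\Vert\leq\dft_k(\bq)$. For small $u>0$, the distribution $(1-u)\bq'+u\bd_k$ is within $\eta$ of $Q$, and its image under $\kappa$ is $k$. Letting $u\downarrow0$ gives $m(k,\bq')\in\CQ^\eta$.
\end{proof}

We call $k\in[n]$ \emph{critical} if $\max_{\bq\in Q}G_{\bq}(k-1)=\alpha$. The set $Q$ then touches the boundary of the region $\{\kappa\geq k\}$ without entering it.

\begin{lemma}\label{lm:errorbound}
Let $Q$ be convex. For every $\eps>0$, there is $K<\infty$ such that
\[
d\bigl(m(k,\bq),\CQ\bigr)\leq\eps+K\dft_k(\bq)
\qquad\text{for all }\bq\in Q\text{ and }0\leq k\leq n\,.
\]
For the non-critical indices $k$, this also holds with $\eps=0$.
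\end{lemma}

\begin{proof}
All distances considered are at most $\sqrt2$. By Lemma~\ref{lm:defect}, the continuous function $\dft_k$ is positive on the compact set $\{\bq\in Q:d(m(k,\bq),\CQ)\geq\eps\}$. It is thus bounded away from $0$ there, which proves the first claim.

For the second claim, let $\Gamma\in(0,1)$ be the smallest non-zero value among the numbers $|\max_Q G_{\bq}(i)-\alpha|$ and $|\min_Q G_{\bq}(i)-\alpha|$, for $0\leq i\leq n$. We show that $K=\sqrt2/\Gamma$ works. A null defect is covered by Lemma~\ref{lm:defect}, which leaves two cases.

Suppose that $G_{\bq}(k)>\alpha$. If this inequality holds on all of $Q$, then $\dft_k(\bq)\geq\Gamma$. Otherwise, by convexity, some $\bq'\in Q$ has $G_{\bq'}(k)=\alpha$, and hence a null defect. Then $(\alpha,\ell_k)\in\CQ$, and the distance is at most $\dft_k(\bq)$.

Suppose that $G_{\bq}(k-1)<\alpha$. If this inequality holds on all of $Q$, then again $\dft_k(\bq)\geq\Gamma$. Otherwise, as $k$ is not critical, some $\bq^+\in Q$ has $G_{\bq^+}(k-1)\geq\alpha+\Gamma$. There is then $u\leq\dft_k(\bq)/\Gamma$ such that $\bq'=(1-u)\bq+u\bq^+\in Q$ has $G_{\bq'}(k-1)=\alpha$, and hence a null defect. The distance is at most $\Vert m(k,\bq)-m(k,\bq')\Vert\leq u$.
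\end{proof}

\section{First Contribution: The Optimal Almost-Sure Rate}
\label{sec:as}

Algorithm~\ref{alg:as} sums the coverage errors of a real-valued threshold $\theta_t$ and rounds this threshold at random. Rounding makes the probability of each action a Lipschitz function of $\theta_t$, which is enough to control all defects. The scale $h_t$ is slightly above the envelope of the law of the iterated logarithm. As a result, critical indices, for which Lemma~\ref{lm:errorbound} gives no rate, eventually stop being drawn.

\begin{algorithm}[ht]
\caption{Rounded integrator}\label{alg:as}
Let $h_t=6\sqrt{t\ln\ln(t+15)}$ and $Z_1=0$. At each round $t\geq1$, set $\theta_t=Z_t/h_t$, then:
\begin{enumerate}
\item If $1+\sum_{s<t}e_s>\alpha t$, set $\omega_t=0$ and play $k_t=n$ (a \emph{safety round}).
\item Otherwise, set $\omega_t=1$, draw $U_t$ uniformly in $[0,1/2]$, and play $k_t=\min\{n,\lfloor\theta_t+U_t\rfloor\}$.
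\item Observe $j_t$ and set $Z_{t+1}=Z_t+\omega_t(\ind_{j_t>\theta_t}-\alpha)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[first main result]\label{th:as}
Algorithm~\ref{alg:as} is surely valid. For every convex $Q$ and every opponent, the following holds almost surely.
\begin{enumerate}
\item[(a)] If $D_T=o(T)$, then $d(\om_T,\CQ)\to0$.
\item[(b)] If $D_T=o\bigl(\sqrt{T\ln\ln T}\bigr)$, then $d(\om_T,\CQ)=O\bigl(\sqrt{\ln\ln T/T}\bigr)$.
\item[(c)] If no index is critical, then $d(\om_T,\CQ)=O\bigl(\sqrt{\ln\ln T/T}+D_T/T\bigr)$.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~\ref{th:PS}. For a given $Q$, part (c) applies to all but finitely many levels $\alpha$. The constants in (b) and (c) depend on $n$, $\alpha$, and $Q$. The rate is optimal for every level and every calibration set, even if $Q$ is known.

\begin{proposition}\label{pr:as}
Let $g=\min\{\alpha,1-\ell_1\}/2$ and $Q=\{\bq^{[g]}\}$. Against i.i.d.\ ranks with distribution $\bq^{[g]}$, every strategy satisfies
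\[
\limsup_{T\to\infty}\sqrt{\frac{T}{\ln\ln T}}\ d(\om_T,\CQ)\geq\sqrt{g(1-g)}\qquad\text{a.s.}
\]
\end{proposition}

\section{Second Contribution: The Optimal Uniform Rate}
\label{sec:unif}

The set $\CQ$ depends discontinuously on $Q$. For guarantees that are uniform in $Q$, we therefore use the relaxed target $\CQ^\eta$, under the assumption that \citet{PS} make for it, namely $\bq_t\in Q$.

Algorithm~\ref{alg:unif} picks a \emph{label} $c_t\in[n]$, which is a guess of the quantile, and a \emph{probe} $i_t\in\{c_t-1,c_t\}$. It keeps the miscoverage of the probes close to $\alpha$ on several groups of labels. About $\eta^{-2}$ rounds are needed before a label can be trusted, and paying this price for each label would cost a factor $n$. The strategy avoids this by playing the probe as long as the label is new. Probes have the right miscoverage overall, and the resulting errors in length telescope.

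\begin{algorithm}[ht]
\caption{Labels and probes}\label{alg:unif}
\textbf{Inputs:} $\eta,\delta\in(0,1)$. Let $\eps=\eta/18$, $H=\ln(14n/\delta)$, and $N_0=\lceil H/\eps^2\rceil$.

Let $\cI$ consist of the sets $\{k\}$, $\{1,\dots,k\}$, and $\{k,\dots,n\}$, for $k\in[n]$. At each round $t\geq1$:
\begin{enumerate}
\item For $I\in\cI$ and $k\in[n]$, compute
\[
V^\pm_{I,t}=\prod_{s<t}\Bigl(1\pm\eps\,\ind_{c_s\in I}\,(\ind_{j_s>i_s}-\alpha)\Bigr)
\quad\text{and}\quad
W_t(k)=\sum_{I\in\cI:\,k\in I}\bigl(V^+_{I,t}-V^-_{I,t}\bigr)\,.
\]
\item If $W_t(1)\leq0$, set $(c_t,i_t)=(1,0)$. Else, if $W_t(n)\geq0$, set $(c_t,i_t)=(n,n)$. Else, let $i_t$ be the first index with $W_t(i_t)>0\geq W_t(i_t+1)$, and draw $c_t\in\{i_t,i_t+1\}$ so that $W_t(c_t)$ has mean zero.
\item Play $k_t=i_t$ if the label $c_t$ was used in fewer than $N_0$ earlier rounds, and $k_t=c_t$ otherwise.
\end{enumerate}
\end{algorithm}

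\begin{theorem}[second main result]\label{th:unif}
Let $Q$ be convex and assume that $\bq_t\in Q$ for all $t$. With probability at least $1-\delta$, Algorithm~\ref{alg:unif} ensures that
\[
\forall\,T\geq1,\qquad d\bigl(\om_T,\CQ^\eta\bigr)\leq\frac\eta2+\frac{1950\,\ln(14n/\delta)}{\eta^2\,T}\,.
\]
In particular, $d(\om_T,\CQ^\eta)\leq\eta$ for all $T\geq3900\,\eta^{-3}\ln(14n/\delta)$.
\end{theorem}

Each round takes $O(n)$ operations. For fixed $\alpha$ and for $\delta\leq1/(8n)$, the next result matches the horizon above up to a constant factor.

\begin{proposition}\label{pr:unif}
Assume that $\alpha\leq1/2$, $\ell_1\leq1/8$, $\eta\leq\alpha/720$, and $T\geq2/\eta^2$. Suppose that a strategy ensures $d(\om_T,\cC^\eta_{\alpha,\{\bq\}})\leq\eta$ with probability at least $1-\delta$, against i.i.d.\ ranks of every distribution $\bq$. Then
\[
T\geq\frac{\alpha}{720\,\eta^3}\,\ln\frac1{8\delta}\,.
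\]
\end{proposition}

\section{Third Contribution: The Optimal Length at the Minimax Rate}
\label{sec:opt}

The point of approaching $\CQ$ is to obtain validity with an average length of at most $\ell_{\alpha,Q}$. We now reach a smaller length, at a faster uniform rate.

\subsection{Definition of the Optimal Target Length}

For a distribution $\bp$ on $\{0,\dots,n\}$, let $\ell(\bp)=\sum_kp_k\ell_k$ and $G_{\bq}(\bp)=\sum_kp_kG_{\bq}(k)$. Define
\[
\ell^\star_{\alpha,Q}=\min\Bigl\{\ell(\bp):\ \max_{\bq\in Q}G_{\bq}(\bp)\leq\alpha\Bigr\}\,.
\]
\citet{PS} remark that their asymptotic analysis could accommodate randomized responses, and they identify the optimal length $1-\alpha$ for $Q=\Delta([n])$. They expect little gain for other sets $Q$. The gain turns out to be always positive, and sometimes large.

\begin{lemma}\label{lm:target}
For every $Q$, we have $\ell^\star_{\alpha,Q}<\ell_{\alpha,Q}$. If $Q$ is convex, there is $\bq^\dagger\in Q$ such that, against i.i.d.\ ranks with distribution $\bq^\dagger$, every strategy with $\limsup\ove_T\leq\alpha$ a.s.\ has $\liminf\ol_T\geq\ell^\star_{\alpha,Q}$ a.s.
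\end{lemma}

\begin{proof}
Let $k\geq1$ be the smallest index such that $g=\max_QG_{\bq}(k)<\alpha$. Some $\bq\in Q$ has $G_{\bq}(k-1)\geq\alpha$. Then $\kappa((1-u)\bq+u\bd_n)\geq k$ for all $u\in(0,1)$, so that $\ell_{\alpha,Q}\geq\ell_k$. Now play $k$ with probability $(1-\alpha)/(1-g)<1$, and $0$ otherwise. This mixed action is feasible and its length is smaller than $\ell_k$.

For the second claim, note that $\bp=\bd_n$ is strictly feasible. By Lagrange duality, there is $\lambda\geq0$ such that $\ell^\star_{\alpha,Q}=\min_{\bp}\max_{\bq\in Q}\{\ell(\bp)+\lambda(G_{\bq}(\bp)-\alpha)\}$. By the minimax theorem, some $\bq^\dagger\in Q$ satisfies $\ell_k+\lambda(G_{\bq^\dagger}(k)-\alpha)\geq\ell^\star_{\alpha,Q}$ for all $k$. The strong law for bounded martingale differences then gives $\liminf\{\ol_T+\lambda(\ove_T-\alpha)\}\geq\ell^\star_{\alpha,Q}$ a.s.
\end{proof}

For instance, let $Q=\{\bq^{[g]}\}$ with $g>\alpha$. Then $\ell_{\alpha,Q}=1$, whereas mixing the indices $1$ and $n$ shows that $\ell^\star_{\alpha,Q}\leq\ell_1+1-\alpha/g$. The ratio of the two targets is thus unbounded, even without using empty intervals.

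\subsection{A Dimension-Free Subroutine}

A smaller interval may be much worse than a larger one, but it is never better by more than their difference in length. This asymmetry allows for a regret bound that does not depend on $n$. We write $f(\bp)=\sum_kp_kf(k)$.

\begin{lemma}\label{lm:tree}
Let $\Lambda\geq1$. There is an online algorithm, taking $O(n)$ operations per round, with the following property. For all loss functions $f_t$ on $\{0,\dots,n\}$ such that
\begin{equation}\label{eq:onesided}
-(\ell_{k'}-\ell_k)\leq f_t(k)-f_t(k')\leq\Lambda\qquad\text{whenever }k<k'\,,
\end{equation}
it outputs distributions $\bp_t$, depending only on $f_1,\dots,f_{t-1}$, such that for all $T$ and all $\bp$,
\[
\sum_{t=1}^T\bigl(f_t(\bp_t)-f_t(\bp)\bigr)\leq11\sqrt{\Lambda T}\,.
\]
\end{lemma}

\subsection{The Strategy and Its Guarantee}

Algorithm~\ref{alg:opt} tracks the reserve $B_t$ of errors that it may still make, and it puts a price $\lambda_t$ on miscoverage. The price rises as the reserve shrinks. Once it reaches $1/\alpha$, the largest interval pays for itself, and the strategy gradually switches to that interval.

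\begin{algorithm}[ht]
\caption{Reserve pricing}\label{alg:opt}
Run the subroutine of Lemma~\ref{lm:tree} with $\Lambda=1/\alpha$. At each round $t\geq1$:
\begin{enumerate}
\item Set $B_t=\sum_{s<t}(\alpha-e_s)$ and $z_t=(B_t-1)/\sqrt{\alpha t}$, then $\sigma_t=\clip(z_t)$ and $\lambda_t=\clip(2-z_t)/\alpha$.
\item Get $\bp_t$ from the subroutine and draw $k_t$ according to $\sigma_t\bp_t+(1-\sigma_t)\bd_n$.
\item Observe $j_t$ and pass the loss $f_t(k)=\sigma_t\bigl(\ell_k+\lambda_t(\ind_{j_t>k}-\alpha)\bigr)$ to the subroutine.
\end{enumerate}
\end{algorithm}

We also weaken the notion of restriction. For an integer lag $\tau\geq0$, let $\bq_t^{(\tau)}$ be the distribution of $j_t$ given $\cF_{t-1-\tau}$, where $\cF_s=\cF_0$ for $s<0$. Thus $\bq_t^{(0)}=\bq_t$.

\begin{theorem}[third main result]\label{th:opt}
Algorithm~\ref{alg:opt} is surely valid. For every $Q$, convex or not, every opponent, every $T\geq1$, and every $\tau\geq0$,
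\[
\E\bigl[\ol_T\bigr]\leq\ell^\star_{\alpha,Q}+\frac{16+5\tau}{\sqrt{\alpha T}}+\frac1{\alpha T}\sum_{t=1}^T\E\Bigl[\dK\bigl(\bq_t^{(\tau)},Q\bigr)\Bigr]\,.
\]
Moreover, $\ol_T\leq\ell^\star_{\alpha,Q}+D_T/(\alpha T)+O\bigl(\sqrt{\ln\ln T/T}\bigr)$ almost surely.
\end{theorem}

Against a $Q$--restricted opponent, Theorem~\ref{th:PS} makes $\om_T$ converge to the rectangle $[0,\alpha]\times[0,\ell_{\alpha,Q}]$. By Lemma~\ref{lm:target}, under Algorithm~\ref{alg:opt}, the point $\om_T$ almost surely enters this rectangle in finite time and never leaves it.

For $\tau=0$, both error terms are optimal up to numerical factors. This remains so if the learner knows $Q$ and $T$, and is allowed to violate validity slightly.

\begin{proposition}\label{pr:opt}
Assume that $\alpha\leq1/2$, $\ell_1\leq1/8$, $T\geq2/\alpha$, and $0\leq\eps\leq\alpha/2$. Let $Q=\{\bq^{[\alpha]}\}$ and let the ranks be i.i.d.\ with distribution $\bq^{[\alpha+\eps]}$, so that $D_T=\eps T$. Every strategy satisfies
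\[
\E\bigl[\ol_T\bigr]-\ell^\star_{\alpha,Q}+\frac{\E\bigl[(\ove_T-\alpha)_+\bigr]}{\alpha}\geq\frac1{21}\left(\frac1{\sqrt{\alpha T}}+\frac{D_T}{\alpha T}\right).
\]
\end{proposition}

\section{Examples of Guarantees Achieved}
\label{sec:ex}

\paragraph{The two extreme settings.}
If the test scores are i.i.d.\ given the calibration set, with or without a distribution shift, then $\bq_t$ equals a fixed $\bq$. Theorem~\ref{th:opt} gives $\E[\ol_T]\leq\ell^\star_{\alpha,\{\bq\}}+16/\sqrt{\alpha T}$. On arbitrary data, the same strategy has $\E[\ol_T]\leq1-\alpha+16/\sqrt{\alpha T}$.

\paragraph{Auto-regressive residuals.}
\citet{PS} handle these residuals when the coefficient is small enough for the data to be almost exchangeable. The lag in Theorem~\ref{th:opt} covers every coefficient in $(-1,1)$.

\begin{corollary}
Let the residual $\rho_t=y_t-\widehat{\mu}(x_t)$ be the projection of $\phi\rho_{t-1}+\zeta_t$ onto $[-L,L]$. Assume that $|\phi|<1$ and that the innovations $\zeta_t$ are i.i.d., independent of $\cF_{t-1}$, with a density bounded by $F$. Let $\boldsymbol{\pi}$ be the stationary distribution of the ranks. Then Algorithm~\ref{alg:opt} satisfies $\E[\ol_T]\leq\ell^\star_{\alpha,\{\boldsymbol{\pi}\}}+O(\ln T/\sqrt T)$.
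\end{corollary}

\begin{proof}
The recursion is a contraction, so it has a unique stationary distribution. For $t\geq\tau+2$, start an independent stationary copy at time $t-1-\tau$ and drive it with the same innovations. At time $t-1$, the two processes differ by at most $2L|\phi|^\tau$. For $0<k<n$, the map $x\mapsto\P(|\phi x+\zeta_t|>s_{(k)})$ is $2F$--Lipschitz. Hence $\dK(\bq_t^{(\tau)},\boldsymbol{\pi})\leq4LF|\phi|^\tau$. Bound the first $\tau+1$ distances by $1$ and apply Theorem~\ref{th:opt} with $\tau=\lceil\ln T/(1-|\phi|)\rceil$.
\end{proof}

\section{Discussion and Future Work}
\label{sec:disc}

The rate at which validity and efficiency can be achieved together depends on the target. For the target of \citet{PS}, it is $\sqrt{\ln\ln T/T}$ for each fixed $Q$, and $T^{-1/3}$ uniformly over $Q$ in the relaxed sense. For the optimal length, it is $1/\sqrt{\alpha T}$ uniformly over $Q$.

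We used three strategies, and at least two are needed. Indeed, for $Q=\{\bq^{[g]}\}$ with $g<\alpha$, convergence to $\CQ$ forces $\ol_T\to\ell_1>\ell^\star_{\alpha,Q}$. Algorithm~\ref{alg:opt} may mix very short intervals with long ones, so users who want stable intervals may prefer Algorithm~\ref{alg:as}.

\paragraph{Open questions.}
We do not know whether one strategy can achieve both Theorems~\ref{th:as} and~\ref{th:unif}. Theorem~\ref{th:unif} and Proposition~\ref{pr:unif} differ by a factor $\alpha$ and, for large $\delta$, by a factor $\ln n$. Finally, like \citet{PS}, we keep the calibration set fixed over time.

\appendix

\section*{Outline of the Appendices}

Appendices~\ref{app:as}, \ref{app:unif}, and~\ref{app:opt} prove the results of Sections~\ref{sec:as}, \ref{sec:unif}, and~\ref{sec:opt}, respectively. Sums over $t$ run from $1$ to $T$ unless stated otherwise. We use the following standard fact several times.

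\begin{fact}\label{f:lil}
If $(X_t)$ is adapted with values in $[0,1]$, then $M_T=\sum_t\bigl(X_t-\E[X_t\mid\cF_{t-1}]\bigr)$ satisfies
\[
\limsup_{T\to\infty}\ \frac{\max_{t\leq T}|M_t|}{\sqrt{T\ln\ln T}}\leq\sqrt2\qquad\text{a.s.}
\]
\end{fact}

Indeed, the maximal Hoeffding--Azuma inequality gives $\P\bigl(\max_{t\leq2^i}|M_t|\geq\sqrt{2^i\ln i}\bigr)\leq2/i^2$, and the Borel--Cantelli lemma applies.

\section{Proofs of the Results of Section~\ref{sec:as}}
\label{app:as}

\subsection{Proof of Theorem~\ref{th:as}}

The proof has four steps. We bound the number of safety rounds, then the defects, then the distance to the target. We finally deal with critical indices.

\medskip\noindent\emph{Step 1: validity and safety rounds.}
No error occurs in a safety round, and in any other round one more error keeps the total at most $\alpha t$. Sure validity follows by induction.

The sequence $(h_t)$ is increasing, with $h_1\geq1$. The variable $Z_t$ moves by at most $1$ per round. It cannot decrease when $\theta_t<1$ and it cannot increase when $\theta_t\geq n$. By induction,
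\begin{equation}\label{eq:Z}
0\leq Z_{t+1}\leq nh_t+1\leq(n+1)h_t\,.
\end{equation}
Since $k_t\geq\min\{n,\lfloor\theta_t\rfloor\}$, we have $e_t\leq\omega_t\ind_{j_t>\theta_t}$. Let $A_T$ be the number of safety rounds up to $T$, and let $s$ be the last of them (round $1$ is always one). Then $\alpha s-1<\sum_{t<s}e_t\leq Z_s+\alpha(s-A_T)$. Hence $A_T\leq(nh_T+2)/\alpha$.

\medskip\noindent\emph{Step 2: defects.}
Fix $k\in\{0,\dots,n\}$. For $\theta\geq0$, let $\varphi(\theta)=\P\bigl(\min\{n,\lfloor\theta+U\rfloor\}=k\bigr)$, where $U$ is uniform on $[0,1/2]$. This function is $2$--Lipschitz. Let $w_{k,t}=\omega_t\varphi(\theta_t)$, which is $\cF_{t-1}$--measurable. If $w_{k,t}>0$, then $\theta_t>k-1/2$, and also $\theta_t<k+1$ when $k<n$. As ranks are integers,
\begin{equation}\label{eq:sandwich}
w_{k,t}>0\qquad\text{implies}\qquad G_{\bq}(k)\leq G_{\bq}(\theta_t)\leq G_{\bq}(k-1)\quad\text{for all }\bq\,.
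\end{equation}

Let $\Phi(\theta)=\int_0^\theta\varphi$ and $\Psi_t(z)=h_t\Phi(z/h_t)$. The derivative $\Psi_t'(z)=\varphi(z/h_t)$ is $(2/h_t)$--Lipschitz, so
\[
\bigl|w_{k,t}(\ind_{j_t>\theta_t}-\alpha)-\Psi_t(Z_{t+1})+\Psi_t(Z_t)\bigr|\leq1/h_t\,.
\]
The derivative of $h\mapsto h\Phi(z/h)$ equals $\Phi(\theta)-\theta\varphi(\theta)\in[-\theta,\theta]$, where $\theta=z/h$. By~\eqref{eq:Z}, we thus have $|\Psi_{t+1}(Z_{t+1})-\Psi_t(Z_{t+1})|\leq(n+1)(h_{t+1}-h_t)$ and $0\leq\Psi_T(Z_{T+1})\leq(n+1)h_T$. Summing over $t$,
\[
\Bigl|\sum_tw_{k,t}(\ind_{j_t>\theta_t}-\alpha)\Bigr|\leq2(n+1)h_T+\sum_t\frac1{h_t}=O(h_T)\,.
\]
By Fact~\ref{f:lil}, also $\sum_tw_{k,t}\bigl(G_{\bq_t}(\theta_t)-\alpha\bigr)=O(h_T)$ almost surely.

Let $\bq'_t\in Q$ be closest to $\bq_t$ for $\dK$, and let $N_k=\sum_tw_{k,t}$. We ignore the indices with $N_k=0$. By convexity, $\oq_k=N_k^{-1}\sum_tw_{k,t}\bq'_t$ belongs to $Q$. By~\eqref{eq:sandwich},
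\begin{equation}\label{eq:defbound}
N_k\dft_k(\oq_k)\leq\Bigl|\sum_tw_{k,t}\bigl(G_{\bq'_t}(\theta_t)-\alpha\bigr)\Bigr|\leq D_T+O(h_T)\qquad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 3: parts (a) and (c).}
The conditional mean of $m(k_t,j_t)$ given $\cF_{t-1}$ is $\sum_kw_{k,t}\,m(k,\bq_t)+(1-\omega_t)(0,1)$. Fact~\ref{f:lil}, applied to each coordinate, gives
\[
T\om_T=\sum_kN_k\,m(k,\oq_k)+A_T\,(0,1)+O(h_T+D_T)\qquad\text{a.s.}
\]
The weights $N_k$ and $A_T$ sum to $T$, and $d(\,\cdot\,,\CQ)$ is convex. With Step 1, we get
\begin{equation}\label{eq:master}
T\,d(\om_T,\CQ)\leq\sum_kN_k\,d\bigl(m(k,\oq_k),\CQ\bigr)+O(h_T+D_T)\qquad\text{a.s.}
\end{equation}
By Lemma~\ref{lm:errorbound} and~\eqref{eq:defbound}, for each $\eps>0$ the right-hand side is at most $\eps T+O(h_T+D_T)$. This proves (a). The non-critical indices contribute only $O(h_T+D_T)$ to~\eqref{eq:master}. This proves (c).

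\medskip\noindent\emph{Step 4: part (b).}
It suffices to show that $N_k$ stays bounded for every critical $k$. Let $k_+\geq1$ be the smallest index with $\max_QG_{\bq}(k_+)\leq\alpha$. Critical indices satisfy $k\geq k_++1$, so $w_{k,T}>0$ requires $\theta_T>k_++1/2$.

Assume that this inequality holds. Let $s<T$ be the last round with $\theta_s<k_+$, which exists because $\theta_1=0$. Then $Z_{s+1}\leq k_+h_T+1$. For $s<t<T$, we have $\theta_t\geq k_+$, and therefore
\[
Z_{t+1}-Z_t\leq\omega_t\bigl(\ind_{j_t>k_+}-G_{\bq_t}(k_+)\bigr)+\dK(\bq_t,Q)\,.
\]
The first terms on the right are the increments of a martingale $(M_t)$ covered by Fact~\ref{f:lil}. Summing over $s<t<T$ gives
\[
h_T/2<Z_T-k_+h_T\leq1+2\max_{t\leq T}|M_t|+D_T\leq\bigl(2\sqrt2+o(1)\bigr)\sqrt{T\ln\ln T}\,.
\]
Since $h_T/2\geq3\sqrt{T\ln\ln T}$ and $3>2\sqrt2$, this happens for finitely many $T$ only. \qed

\subsection{Proof of Proposition~\ref{pr:as}}

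We have $\kappa=1$ in a neighborhood of $\bq^{[g]}$, so $\CQ=\{(g,\ell_1)\}$. Let $\xi_t=\ind_{j_t=n}$. The quantity $e_t+\ell_{k_t}$ equals $1$ if $k_t\in\{0,n\}$, and it is at least $\xi_t+\ell_1$ otherwise. Hence
\[
\sqrt2\,T\,d(\om_T,\CQ)\geq\sum_t(e_t+\ell_{k_t}-g-\ell_1)\geq\sum_t(\xi_t-g)+Y_T\,,
\]
where $Y_T=\sum_t\ind_{k_t\in\{0,n\}}(1-\ell_1-\xi_t)$. The variable $1-\ell_1-\xi_t$ is bounded, has a positive mean, and is independent of $\cF_{t-1}$ and $k_t$. So $\exp(-uY_T)$ is a non-negative supermartingale for some small $u>0$, and $Y_T$ is almost surely bounded from below. The law of the iterated logarithm for $\sum_t(\xi_t-g)$ concludes the proof. \qed

\section{Proofs of the Results of Section~\ref{sec:unif}}
\label{app:unif}

\subsection{Proof of Theorem~\ref{th:unif}}

For $I\in\cI$, let $N_I=\sum_t\ind_{c_t\in I}$ and $S_I=\sum_t\ind_{c_t\in I}(\ind_{j_t>i_t}-\alpha)$. For $k\in[n]$, we write $N_k$ and $S_k$ when $I=\{k\}$, and we ignore the labels with $N_k=0$.

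\medskip\noindent\emph{Step 1: a favorable event.}
The sum $\sum_I(V^+_{I,t}+V^-_{I,t})$ starts from at most $6n$. Its increment at round $t$ is $\eps\,W_t(c_t)(\ind_{j_t>i_t}-\alpha)$. This increment is non-positive in the first two cases of the algorithm, because probe $0$ always misses and probe $n$ never does. It has conditional mean zero in the third case. By Ville's inequality for non-negative supermartingales, all $V^\pm_{I,t}$ stay below $\exp(H)$ forever, except with probability $6n\exp(-H)$. Since $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$, we then have $\eps|S_I|-\eps^2N_I\leq H$, which gives
\begin{equation}\label{eq:E1}
|S_I|\leq\eps(N_I+N_0)\,.
\end{equation}
We apply the same argument to the martingales $\prod_t(1\pm\eps X_t)$, where $X_t$ is one of the summands below. There are at most $8n$ such martingales, and we obtain
\begin{align}
\Bigl|\sum_t\ind_{c_t\in I}\bigl(\ind_{j_t>i_t}-G_{\bq_t}(i_t)\bigr)\Bigr|&\leq\eps(N_I+N_0)\,,\label{eq:E2}\\
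\Bigl|\sum_t\ind_{c_t=k}\bigl(\ind_{j_t>k}-G_{\bq_t}(k)\bigr)\Bigr|&\leq\eps(N_k+N_0)\,.\label{eq:E3}
\end{align}
With probability at least $1-14n\exp(-H)=1-\delta$, the bounds \eqref{eq:E1}--\eqref{eq:E3} hold for all $T$, $I$, and $k$. We work on this event and fix $T$. Adding \eqref{eq:E1} and~\eqref{eq:E2} gives
\begin{equation}\label{eq:E4}
\Bigl|\sum_t\ind_{c_t\in I}\bigl(G_{\bq_t}(i_t)-\alpha\bigr)\Bigr|\leq2\eps(N_I+N_0)\,.
\end{equation}

\medskip\noindent\emph{Step 2: one point per label.}
Define
\[
r_k=\frac1{N_k}\sum_t\ind_{c_t=k}(\ind_{j_t>i_t}-e_t)\qquad\text{and}\qquad P_k=(\alpha-r_k,\,\ell_k)\,.
\]
We have $r_k\geq0$ because $k_t\geq i_t$. The first coordinate of $T\om_T-\sum_kN_kP_k$ is $S_{[n]}$. The second one is $\sum_t(\ell_{k_t}-\ell_{c_t})$, whose absolute value is at most $N_0\sum_k(\ell_k-\ell_{k-1})=N_0$. By~\eqref{eq:E1} and convexity,
\begin{equation}\label{eq:decomp}
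T\,d(\om_T,\CQ^\eta)\leq\sum_kN_k\,d(P_k,\CQ^\eta)+\eps(T+N_0)+N_0\,.
\end{equation}

Call a label \emph{light} if $N_k\leq N_0$, and \emph{heavy} otherwise. For a light label, the probe was always played, so $P_k=(\alpha,\ell_k)$. For a heavy label, let $\oq_k\in Q$ be the average of the $\bq_t$ over the rounds with $c_t=k$. In these rounds, $G_{\bq_t}(k)\leq G_{\bq_t}(i_t)\leq G_{\bq_t}(k-1)$, so~\eqref{eq:E4} gives $\dft_k(\oq_k)\leq4\eps$. As $4\sqrt2\,\eps<\eta$, Lemma~\ref{lm:defect} yields
\begin{equation}\label{eq:heavy1}
d\bigl(m(k,\oq_k),\CQ^\eta\bigr)\leq4\eps\,.
\end{equation}
Moreover, $N_k(\alpha-r_k)=\sum_t\ind_{c_t=k}\,e_t-S_k$ and $0\leq\sum_t\ind_{c_t=k}(e_t-\ind_{j_t>k})\leq N_0$. With \eqref{eq:E1} and~\eqref{eq:E3}, a heavy label thus satisfies
\begin{equation}\label{eq:heavy2}
-4\eps\leq(\alpha-r_k)-G_{\oq_k}(k)\leq4\eps+N_0/N_k\,.
\end{equation}

\medskip\noindent\emph{Step 3: summing over labels.}
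Consider
\[
I_-=\Bigl\{k\in[n]:\min_QG_{\bq}(k)>\alpha+4\eps\Bigr\}
\quad\text{and}\quad
I_+=\Bigl\{k\in[n]:\max_QG_{\bq}(k-1)<\alpha-4\eps\Bigr\}\,.
\]
They are an initial and a final segment of $[n]$, possibly empty, and $1\notin I_+$. Let $k^\sharp$ be the largest label outside $I_+$. Every label falls into one of the following three cases.

\begin{itemize}
\item \emph{Labels in $I_-$ or $I_+$.} For each of these two sets $I$, the bound~\eqref{eq:E4} gives $4\eps N_I\leq2\eps(N_I+N_0)$, that is, $N_I\leq N_0$. These labels are thus light, and together they contribute at most $2\sqrt2\,N_0$ to the sum in~\eqref{eq:decomp}.

\item \emph{The label $k^\sharp$.} It contributes at most $\sqrt2\,N_0$ if it is light. If it is heavy, it contributes at most $8\eps N_{k^\sharp}+N_0$, by \eqref{eq:heavy1} and~\eqref{eq:heavy2}.

\item \emph{Labels $k<k^\sharp$ outside $I_-$.} Here $k\notin I_-$ and $k+1\notin I_+$, so by convexity some $\bq\in Q$ has $|G_{\bq}(k)-\alpha|\leq4\eps$. Its defect is at most $4\eps$, and Lemma~\ref{lm:defect} shows that $(\alpha,\ell_k)$ is within $8\eps$ of $\CQ^\eta$. If $k$ is light, this point is $P_k$. If $k$ is heavy, then~\eqref{eq:heavy2} and $r_k\geq0$ place $P_k$ on the segment from $(G_{\oq_k}(k)-4\eps,\,\ell_k)$ to $(\alpha,\ell_k)$. By~\eqref{eq:heavy1}, the first endpoint is also within $8\eps$ of $\CQ^\eta$. In both cases, the label contributes at most $8\eps N_k$.
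\end{itemize}

Substituting into~\eqref{eq:decomp} gives $T\,d(\om_T,\CQ^\eta)\leq9\eps T+6N_0$. We conclude with $9\eps=\eta/2$ and $N_0\leq325H/\eta^2$. \qed

\subsection{Proof of Proposition~\ref{pr:unif}}

We show that a successful strategy must tell two nearby distributions apart within its first $O(\eta T)$ rounds. Let $g_\pm=\alpha\pm2\eta$, and let $\P_\pm$ correspond to i.i.d.\ ranks with distribution $\bq^{[g_\pm]}$.

If $\Vert\bq-\bq^{[g]}\Vert\leq\eta$, then $G_{\bq}(1)=1-q_1$ and $G_{\bq}(n-1)=q_n$ are both within $\eta$ of $g$. The relaxed target is therefore $\{(0,1)\}$ under $\P_+$, and it is contained in $[0,g_-+\eta]\times\{\ell_1\}$ under $\P_-$. Let $N=\lceil14\eta T\rceil\leq15\eta T\leq T$ and
\[
\mathcal{E}=\Bigl\{\sum_{t\leq N}\ell_{k_t}\geq N-\eta T\Bigr\}\,.
\]

Under $\P_+$, success implies $\sum_t(1-\ell_{k_t})\leq\eta T$, and hence $\mathcal{E}$. So $\P_+(\mathcal{E}^c)\leq\delta$.

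Under $\P_-$, success implies $\sum_t(e_t+\ell_{k_t})\leq T(g_-+\ell_1+3\eta)$. Given $\cF_{t-1}$ and $k_t$, the mean of $e_t+\ell_{k_t}$ is at least $g_-+\ell_1$. By the Hoeffding--Azuma inequality, the rounds $t>N$ contribute at least $(T-N)(g_-+\ell_1)-\eta T$ to the sum, except with probability $\exp(-2\eta^2T)$. When both bounds hold,
\[
\sum_{t\leq N}\ell_{k_t}\leq N(g_-+\ell_1)+4\eta T\leq\tfrac58N+4\eta T<N-\eta T\,.
\]
So $\P_-(\mathcal{E})\leq\delta+\exp(-2\eta^2T)$.

The event $\mathcal{E}$ depends only on the first $N$ ranks and on the learner's random draws. The Kullback--Leibler divergence $\mathrm{KL}$ between the two laws of these variables is at most $N(4\eta)^2/\bigl(g_+(1-g_+)\bigr)\leq720\,\eta^3T/\alpha$. The Bretagnolle--Huber inequality $\P_+(\mathcal{E}^c)+\P_-(\mathcal{E})\geq\frac12\exp(-\mathrm{KL})$ gives
\[
2\delta+\exp(-2\eta^2T)\geq\tfrac12\exp(-720\,\eta^3T/\alpha)\,.
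\]
By assumption, $720\,\eta^3T/\alpha\leq\eta^2T$ and $\exp(-\eta^2T)\leq1/4$. The second term on the left is thus at most half of the right-hand side, and $8\delta\geq\exp(-720\,\eta^3T/\alpha)$. \qed

\section{Proofs of the Results of Section~\ref{sec:opt}}
\label{app:opt}

\subsection{Proof of Lemma~\ref{lm:tree}}

\noindent\emph{Step 1: the algorithm.}
Bisect $[0,1]$ recursively, assigning midpoints to left halves, until the points $\ell_0,\dots,\ell_n$ are separated. Keep as internal nodes the intervals whose two halves both contain some of these points. This gives a binary tree with leaves $0,\dots,n$ and with $n$ internal nodes. Along any path from the root, the widths $w_v$ of the nodes are distinct elements of $\{1,1/2,1/4,\dots\}$.

Each internal node $v$ holds a probability $u_{v,t}$ of going left, with $u_{v,1}=0$. The distribution $\bp_t$ is that of the leaf reached by a random descent from the root. Let $F_t(v)$ be the mean of $f_t$ under a descent from $v$. Let $g_{v,t}=F_t(v^-)-F_t(v^+)$, where $v^-$ and $v^+$ are the left and right children of $v$. The update is
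\[
u_{v,t+1}=\clip(u_{v,t}-\gamma_{v,t}\,g_{v,t})\,,\qquad\text{where}\qquad\gamma_{v,t}=\frac1{2\sqrt{\Lambda w_vt}}\,.
\]
One bottom-up pass computes all these quantities.

\medskip\noindent\emph{Step 2: regret at one node.}
We drop the index $v$. By~\eqref{eq:onesided}, $g_t\in[-w,\Lambda]$. For $u\in[0,1]$, the projection inequality gives $2\gamma_tg_t(u_{t+1}-u)\leq(u_t-u)^2-(u_{t+1}-u)^2$. Since $(\gamma_t)$ decreases, summation by parts yields
\[
\sum_tg_t(u_t-u)\leq\frac1{2\gamma_T}+\sum_tg_t(u_t-u_{t+1})\,.
\]
In the last sum, an upward move of $u_t$ costs at most $w$ times its size, and a downward move costs at most $\Lambda$ times its size. The upward moves have total size at most $w\sum_t\gamma_t$. So do the downward moves, because $u_1=0$. The regret at the node is therefore at most
\[
\frac1{2\gamma_T}+(\Lambda+w)\,w\sum_t\gamma_t\leq3\sqrt{\Lambda wT}\,.
\]

\medskip\noindent\emph{Step 3: chaining.}
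Fix a leaf $k$. For each node $v$ on the path to $k$, let $u_v=1$ if the path goes left at $v$, and $u_v=0$ otherwise. Telescoping $F_t$ along the path gives $f_t(\bp_t)-f_t(k)=\sum_vg_{v,t}(u_{v,t}-u_v)$. By Step 2, the regret against $k$ is at most $3\sqrt{\Lambda T}\sum_{i\geq0}2^{-i/2}\leq11\sqrt{\Lambda T}$. Averaging over $k\sim\bp$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:opt}}

In this proof, $h_t=\sqrt{\alpha t}$. We also let $\mu_t=\sigma_t\lambda_t=(1-|z_t-1|)_+/\alpha$, which lies in $[0,1/\alpha]$ and is $\cF_{t-1}$--measurable.

\medskip\noindent\emph{Step 1: validity.}
If $B_t\leq1$, then $\sigma_t=0$, so $e_t=0$ and the reserve increases. If $B_t>1$, then $B_{t+1}>0$. Thus $B_t\geq0$ for all $t$, which is sure validity.

From now on, assume that $\alpha T\geq1$, since the bound in expectation is trivial otherwise. All partial sums of $\alpha-e_t$ are non-negative and $1/h_t$ decreases, so $\sum_t(\alpha-e_t)/h_t\geq0$. Hence
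\begin{equation}\label{eq:moves}
\sum_t\frac{|B_{t+1}-B_t|}{h_t}\leq\sum_t\frac{\alpha+e_t}{h_t}\leq\sum_t\frac{2\alpha}{h_t}\leq4\sqrt{\alpha T}\,.
\end{equation}

\medskip\noindent\emph{Step 2: the price of the unused reserve.}
For $B\geq0$, let $\Psi_t(B)=\int_0^B\clip\bigl(2-(y-1)/h_t\bigr)\,dy$. This quantity is non-decreasing in $t$ and is at most $1+3h_t/2$. The derivative $\Psi'_t$ is $(1/h_t)$--Lipschitz, with $\Psi'_t(B_t)=\alpha\lambda_t$. As $|B_{t+1}-B_t|\leq1$,
\[
\alpha\lambda_t(\alpha-e_t)\leq\Psi_t(B_{t+1})-\Psi_t(B_t)+\frac{|B_{t+1}-B_t|}{2h_t}\,.
\]
We sum over $t$, using $\Psi_t(B_{t+1})\leq\Psi_{t+1}(B_{t+1})$ for $t<T$, as well as~\eqref{eq:moves}:
\begin{equation}\label{eq:dual}
\sum_t\lambda_t(\alpha-e_t)\leq\frac{1+\frac72\sqrt{\alpha T}}{\alpha}\leq5\sqrt{T/\alpha}\,.
\end{equation}

\medskip\noindent\emph{Step 3: a pathwise inequality.}
Let $X_t=\ell_{k_t}+\lambda_t(e_t-\alpha)$. Given $\cF_{t-1}$ and $j_t$, its mean is $f_t(\bp_t)+(1-\sigma_t)(1-\alpha\lambda_t)$. The second term vanishes, because $\sigma_t<1$ implies $\lambda_t=1/\alpha$. So $M_T=\sum_t\bigl(X_t-f_t(\bp_t)\bigr)$ is a martingale with bounded increments.

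For $k<k'$, we have $f_t(k)-f_t(k')=-\sigma_t(\ell_{k'}-\ell_k)+\mu_t\ind_{k<j_t\leq k'}$, so~\eqref{eq:onesided} holds with $\Lambda=1/\alpha$. Let $\bp^\star$ attain $\ell^\star_{\alpha,Q}$, and let $\chi_t=\sum_kp^\star_k\ind_{j_t>k}$. Then $f_t(\bp^\star)\leq\ell^\star_{\alpha,Q}+\mu_t(\chi_t-\alpha)$. Since $\ell_{k_t}=X_t+\lambda_t(\alpha-e_t)$, Lemma~\ref{lm:tree} and~\eqref{eq:dual} give
\begin{equation}\label{eq:pathwise}
T\,\ol_T\leq T\,\ell^\star_{\alpha,Q}+16\sqrt{T/\alpha}+\sum_t\mu_t(\chi_t-\alpha)+M_T\,.
\end{equation}
Because $\bp^\star$ is feasible for every element of $Q$,
\begin{equation}\label{eq:feasible}
\E[\chi_t\mid\cF_{t-1-\tau}]-\alpha=G_{\bq_t^{(\tau)}}(\bp^\star)-\alpha\leq\dK\bigl(\bq_t^{(\tau)},Q\bigr)\,.
\end{equation}
The almost-sure claim follows from~\eqref{eq:pathwise}, from~\eqref{eq:feasible} with $\tau=0$, and from Fact~\ref{f:lil} after rescaling.

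\medskip\noindent\emph{Step 4: the bound in expectation.}
We first bound the variation of $\mu_t$. The map $z\mapsto(1-|z-1|)_+$ is $1$--Lipschitz and vanishes outside $[0,2]$. At $z=y/h$ with $y$ fixed, it is thus $2$--Lipschitz in $\ln h$. Consequently,
\[
\alpha|\mu_{t+1}-\mu_t|\leq\frac{|B_{t+1}-B_t|}{h_t}+2\ln\frac{h_{t+1}}{h_t}\,.
\]
If $\alpha t\leq1$, then $B_t$ and $B_{t+1}$ are at most $1$, so $\mu_t=\mu_{t+1}=0$. Only rounds with $h_t>1$ contribute, and~\eqref{eq:moves} gives
\[
\sum_{t<T}|\mu_{t+1}-\mu_t|\leq\frac{4\sqrt{\alpha T}+\ln(\alpha T)}{\alpha}\leq5\sqrt{T/\alpha}\,.
\]
Set $\mu_s=0$ for $s\leq0$, and recall that $\mu_1=0$. Replacing $\mu_t$ by $\mu_{t-\tau}$ in~\eqref{eq:pathwise} then costs at most $5\tau\sqrt{T/\alpha}$. The variable $\mu_{t-\tau}\in[0,1/\alpha]$ is $\cF_{t-1-\tau}$--measurable. Taking expectations and using~\eqref{eq:feasible} concludes the proof. \qed

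\subsection{Proof of Proposition~\ref{pr:opt}}

As in the lower bounds of \citet{GBM} and \citet{Liu}, the cost comes from the binomial fluctuations of the number of errors. Let $g=\alpha+\eps\leq3/4$ and $\xi_t=\ind_{j_t=n}$. Define $S=\sum_t(\xi_t-\alpha)$ and $V=\sum_t(e_t-\alpha)$, so that
\[
V=S-\sum_t\ind_{k_t=n}\,\xi_t+\sum_t\ind_{k_t=0}\,(1-\xi_t)\,.
\]
Let $A$ and $A'$ be the expected numbers of rounds with $k_t=n$ and $k_t=0$, respectively. Since $\xi_t$ is independent of $k_t$ and $\E[S]\geq0$, the identity above implies
\[
\E[S_+]\leq\E[V_+]+gA\qquad\text{and}\qquad(1-g)A'\leq\E[V_+]+gA\,.
\]
Let $\beta=\ell_1/(1-g)\leq1/2$. We have $\ell^\star_{\alpha,Q}\leq\ell_1$. Using the second inequality, and then the first one,
\[
T\bigl(\E[\ol_T]-\ell^\star_{\alpha,Q}\bigr)\geq(1-\ell_1)A-\ell_1A'\geq(1-\beta)A-\beta\,\E[V_+]\geq\frac{\E[S_+]}{3\alpha}-\frac{\E[V_+]}{\alpha}\,.
\]

It remains to bound $\E[S_+]$ from below. First, $\E[S_+]\geq\E[S]=\eps T$. Second, $S$ stochastically dominates a centered binomial variable $S^0$ with variance $v=\alpha(1-\alpha)T\geq1$. As $\E[(S^0)^4]\leq3v^2+v\leq4v^2$, H\"older's inequality gives $\E|S^0|\geq v^{3/2}/(2v)$. Thus $\E[S_+]\geq\E|S^0|/2\geq\sqrt v/4\geq\sqrt{\alpha T}/6$. The two bounds together give $\E[S_+]\geq(\sqrt{\alpha T}+\eps T)/7$, which proves the claim. \qed

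\begin{thebibliography}{99}

\bibitem[Ahunbay(2024)]{Ahu}
M.~\c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

\bibitem[AmaniHamedani and Walton(2026)]{AW}
A.~AmaniHamedani and N.~Walton. Optimization subject to approachability. arXiv:2612.28776, 2026.

\bibitem[Angelopoulos et~al.(2023)]{ACT}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. In \emph{NeurIPS}, 2023.

\bibitem[Bastani et~al.(2022)]{BGJNRR}
O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.

\bibitem[Bernstein et~al.(2014)]{BMS}
A.~Bernstein, S.~Mannor, and N.~Shimkin. Opportunistic approachability and generalized no-regret problems. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Blackwell(1956)]{Bla}
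D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.

\bibitem[Foster(1999)]{Fos}
D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29:73--78, 1999.

\bibitem[Gibbs and Cand\`es(2021)]{GC}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem[Gollapudi et~al.(2026)]{GKMS}
S.~Gollapudi, K.~Kollias, K.~Munagala, and A.~Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.

\bibitem[Gui et~al.(2026)]{GBM}
Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

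\bibitem[Han et~al.(2020)]{HZFOW}
Y.~Han, Z.~Zhou, A.~Flores, E.~Ordentlich, and T.~Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

\bibitem[Kakade and Foster(2004)]{KF}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. In \emph{COLT}, 2004.

\bibitem[Liu(2026)]{Liu}
M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

\bibitem[Mannor et~al.(2009)]{MTY}
S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[Marinov et~al.(2026)]{MMOSZ}
T.~V. Marinov, M.~Mohri, P.~Okoroafor, J.~Schneider, and J.~Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.

\bibitem[Neely and Yu(2017)]{NY}
M.~J. Neely and H.~Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.

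\bibitem[Noarov et~al.(2023)]{NRRX}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\bibitem[Perchet(2011)]{Per}
V.~Perchet. Internal regret with partial monitoring: calibration-based optimal algorithms. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Principato and Stoltz(2025)]{PS}
G.~Principato and G.~Stoltz. Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824, 2025; revised in 2026.

\bibitem[Srinivas(2025)]{Sri}
V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
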